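# First-Order Algorithms Without Lipschitz Gradient: A Short Analysis of Sequential Local Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Hong introduced sequential local optimization (SLO) for nonconvex functions whose derivatives are only locally Lipschitz. Their complexity theorem yields a point with $\|\nabla f\|^2\le\epsilon$ after $\mathcal O(\epsilon^{-1}\mathcal L_1(Y))$ gradient evaluations, or $\tilde{\mathcal O}(\epsilon^{-7/8}\mathcal L_1^{1/2}(Y)\mathcal L_2^{1/4}(Y))$ with acceleration. Here $Y$ is a ball of radius $\mathcal O(\epsilon^{-1/2})$, and $\mathcal L_i(Y)$ is the Lipschitz constant of the $i$-th derivative on $Y$. We give short, self-contained proofs. The general theorem follows by charging the length of each step to the descent it produces. The accelerated bound, which takes up most of the original analysis, follows from one lemma: a frictionless heavy ball either reaches a prescribed speed, and then $f$ has decreased, or it does not, and then its mean position is nearly stationary. This argument needs no function values and removes the logarithmic factor.

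## 1. Introduction

We study the problem $\min\{f(x):x\in\mathbb R^n\}$ for a smooth nonconvex function $f$ that is bounded below. No global Lipschitz constant is assumed for $\nabla f$. The goal is an *$\epsilon$-stationary point*, meaning one with $\|\nabla f(x)\|^2\le\epsilon$.

**Example 1.1 (Linear neural network).** The loss $f(w_1,w_2)=(w_1w_2-1)^2$ has unbounded sublevel sets, and its Hessian is unbounded on each nonempty one. So monotonicity of a method does not by itself supply a Lipschitz constant along its path.

**Existing Works.** The SLO framework of Zhang and Hong [1] handles such functions by working in one ball at a time. Their general complexity theorem [1, Theorem 2.4] gives the $\epsilon^{-1}$ bound for projected and truncated gradient steps. It gives the $\epsilon^{-7/8}\log(1/\epsilon)$ bound for a projected version of the "convex until proven guilty" method of Carmon, Duchi, Hinder and Sidford [2]. That application involves four procedures and seven lemmas, three of them imported.

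Under *global* Lipschitz assumptions, acceleration has since been simplified. Li and Lin [3] removed the logarithm by restarting and averaging. Marumo and Takeda [4, 5] based their analyses on a trapezoid inequality and a Jensen-type inequality for gradients. Other proofs use online learning [6, 7], velocity control [8] or random momentum [9], and Zhou [10] proved a matching lower bound. These papers bound $\|\nabla f\|$ rather than its square, so their exponent $7/4$ is our $7/8$.

The closest argument to ours is that of [5]. From it we take Polyak's heavy-ball iteration [11] with momentum one, together with the two inequalities just mentioned. Our other ingredients also have precedents. Clipped momentum occurs in [6], and a speed threshold in [8]. Frictionless motion with restarts is studied in [12], among others. The link between the trapezoid rule and the discrete energy is explicit in [13].

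**Contributions.**

- We prove the general theorem of [1] in a few lines, with the same constants and a slightly weaker hypothesis (Theorem 2.3). The unaccelerated bounds follow in Sections 2.4 and 3.
- We derive the accelerated bound from a single lemma (Lemma 4.1). The new point is the exit rule: stop the first time the velocity is clipped, and finish with a half step. The descent estimate is then one unweighted telescoping sum, and the trajectory stays in a small ball by construction.
- That lemma concerns a simpler subroutine than the one in [1]. So that the statement about the original subroutine is also covered, Appendix A proves it directly. Nothing else depends on the appendix.

## 2. The Sequential Local Optimization framework

### 2.1 The basic assumptions

Let $B(x,r)$ denote the closed Euclidean ball.

**Assumption 2.1.** The function $f$ is differentiable and $f^*:=\inf f>-\infty$. On each compact set $C$, its gradient is $\mathcal L_1(C)$-Lipschitz.

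**Assumption 2.2** (for acceleration only)**.** The function $f$ is twice differentiable. On each compact set $C$, its Hessian is $\mathcal L_2(C)$-Lipschitz.

As in [1], the constants $\mathcal L_i(C)$ are at least $1$, are monotone under inclusion, and are available on the balls where the algorithm works. Throughout,
$$\gamma:=\sqrt\epsilon,\qquad \Delta:=f(x_0^1)-f^*,$$
where $x_0^1$ is the initial point. On a ball where $\nabla f$ is $L$-Lipschitz we have the usual inequality
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.\tag{1}$$

### 2.2 The SLO framework

> **Algorithm 1 (SLO [1]).** The input is $x_0^1$, $\epsilon>0$, $D>0$, $d\ge0$ and a subroutine $\mathcal A$. In epoch $\tau=1,2,\dots$, the subroutine may use $L_i^\tau:=\mathcal L_i(B(x_0^\tau,D))$. For $k=0,1,\dots$:
>
> 1. If $\|\nabla f(x_k^\tau)\|<\gamma$, output $x_k^\tau$ and stop.
> 2. Compute $x_{k+1}^\tau=\mathcal A(x_k^\tau)$, which must lie in $B(x_0^\tau,D)$.
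> 3. If $\|x_{k+1}^\tau-x_0^\tau\|\ge D-d$, begin the next epoch at $x_0^{\tau+1}:=x_{k+1}^\tau$.

A *step* is one call $x\mapsto x^+$ of $\mathcal A$. Its *length* is $s=\|x^+-x\|$ and its *descent* is $\delta=f(x)-f(x^+)$. Epoch $\tau$ has $K_\tau$ steps, each costing at most $N_\tau$ gradient evaluations. The output is produced in epoch $T$. The stopping test shares its gradient with the next call, so it adds only one evaluation to the total $\sum_\tau K_\tau N_\tau$.

### 2.3 Convergence analysis of the SLO framework

**Condition 2.1 (Sufficient descent).** There are positive numbers $C_1^\tau,C_2^\tau$, $\tau\ge1$, such that in epoch $\tau$:

- every step satisfies $\delta\ge C_1^\tau s^2$;
- every step except the last satisfies $\delta\ge C_2^\tau$.

The step that produces the output is exempt from both requirements.

Apart from this exemption, the condition is the one in [1]. Put $c_\tau:=\sqrt{C_1^\tau C_2^\tau}$.

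**Theorem 2.3** ([1, Theorem 2.4])**.** *Let Assumption 2.1 and Condition 2.1 hold. Suppose that $\sum_\tau c_\tau=\infty$ and that $D\ge\frac12\sqrt{C_2^\tau/C_1^\tau}+2d$ for all $\tau$. Then Algorithm 1 outputs an $\epsilon$-stationary point, and*
$$T\le\min\Big\{m+1:\ \frac D2\sum_{\tau=1}^m c_\tau\ge\Delta\Big\},\qquad
\sum_{\tau=1}^TK_\tau N_\tau\le\Delta\max_{\tau\le T}\frac{N_\tau}{C_2^\tau}+\sum_{\tau=1}^TN_\tau.\tag{2}$$
*If moreover $c_\tau\ge c>0$ for all $\tau$, then*
$$T\le1+\frac{2\Delta}{cD},\qquad \|x_0^\tau-x_0^1\|\le\frac{2\Delta}{c}\quad(\tau\le T).\tag{3}$$

*Proof.* The descents of the non-exempt steps are nonnegative and total at most $\Delta$. A step that is not last in its epoch has $\delta\ge C_2^\tau$, so it costs at most $\delta N_\tau/C_2^\tau$. Hence every epoch is finite, and the second bound in (2) holds once $T$ is finite.

Consider an epoch that does not produce the output. Its steps satisfy
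$$\delta\ge\sqrt{C_1^\tau s^2\cdot C_2^\tau}=c_\tau s\quad\text{(all but the last)},\qquad
\delta\ge C_1^\tau s^2\ge c_\tau s-\tfrac14C_2^\tau\quad\text{(the last)}.$$
Their lengths add up to at least $D-d$. So the epoch decreases $f$ by at least $c_\tau(D-d)-\frac14C_2^\tau\ge\frac12c_\tau D$, by the hypothesis on $D$. Therefore $\frac D2\sum_{\tau<T}c_\tau\le\Delta$, which gives both bounds on $T$. Finally, $\|x_0^\tau-x_0^1\|\le(T-1)D$. ∎

### 2.4 The gradient projection and truncated gradient subroutines

Both subroutines have the form $x^+=\operatorname{Proj}_Q\big(x-\nabla f(x)/L_1^\tau\big)$.

- **Gradient projection:** $Q=B(x_0^\tau,D)$, with $d=0$ and $D\ge\gamma/2$.
- **Truncated gradient:** $Q=B(x,d)$, with $d\ge\gamma$ and $D\ge\gamma/2+2d$.

**Theorem 2.4** ([1, Theorems 2.8 and 2.11])**.** *Let Assumption 2.1 hold and put $Y=B(x_0^1,4\Delta/\sqrt\epsilon+D)$. With either subroutine,*
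$$T\le1+\frac{4\Delta}{\sqrt\epsilon D},\qquad \sum_{\tau=1}^TK_\tau\le1+\frac{10\Delta\,\mathcal L_1(Y)}{\epsilon}.$$

*Proof.* Write $L=L_1^\tau$. In both cases $x\in Q\subseteq B(x_0^\tau,D)$. The projection inequality gives $\langle\nabla f(x),x^+-x\rangle\le-Ls^2$, so $\delta\ge Ls^2/2$ by (1).

A step that does not end its epoch has length $\|\nabla f(x)\|/L$ or, if it is truncated, $d$. In either case $s\ge\gamma/L$. Thus Theorem 2.3 applies with $C_1^\tau=L/2$, $C_2^\tau=\epsilon/(2L)$, $c=\gamma/2$ and $N_\tau=1$. By (3), every $B(x_0^\tau,D)$ lies in $Y$, and $T\le1+4\Delta/(\gamma D)\le1+8\Delta/\epsilon$. Substitute these into (2). ∎

## 3. The parameter-free line search subroutine

For line search, Zhang and Hong already charge length to descent, and our proof of Theorem 2.3 extends their idea to the general framework. We include their argument for completeness.

Fix $\theta,\sigma\in(0,1)$, $a\in(0,1]$ and $\bar s>\gamma$, and start at $x_0=x_0^1$. At $x_t$, choose a unit vector $e$ with $\langle\nabla f(x_t),e\rangle\le-a\|\nabla f(x_t)\|$. Set $x_{t+1}=x_t+se$, where $s$ is the first of $\bar s,\theta\bar s,\theta^2\bar s,\dots$ such that
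$$f(x_t+se)\le f(x_t)+\sigma s\langle\nabla f(x_t),e\rangle.$$

**Theorem 3.1** ([1, Theorem 3.3])**.** *Let Assumption 2.1 hold, and put $R=\Delta/(a\sigma\sqrt\epsilon)$ and $L=\mathcal L_1(B(x_0,R+\bar s))$. The method reaches an $\epsilon$-stationary point within $\Delta L/(\theta\sigma(1-\sigma)a^2\epsilon)$ steps, without leaving $B(x_0,R)$.*

*Proof.* A step from a point with $\|\nabla f\|>\gamma$ has $\delta\ge a\sigma\gamma s$, so the total length of these steps is at most $R$. By (1), any trial length $s\le s_*:=(1-\sigma)a\gamma/L$ is accepted. Since $s_*<\bar s$, each step has $s\ge\theta s_*$, and so $\delta\ge a\sigma\gamma\theta s_*$. The descents total at most $\Delta$. ∎

## 4. An accelerated heavy-ball subroutine

For motivation, release a particle from rest under $\ddot z=-\nabla f(z)$. Its kinetic energy equals the decrease in $f$, and its velocity is minus the integral of the gradient. A fast particle has therefore descended, while a slow one has seen a small average gradient. The subroutine below keeps both properties in discrete time.

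Given $L,M>0$, define a radius, an iteration count, a speed limit and an inverse stepsize:
$$r=\max\Big\{\sqrt{\frac\gamma M},\ \frac\gamma{2L}\Big\},\qquad N=\Big\lceil\sqrt{2Lr/\gamma}\,\Big\rceil,\qquad h=\frac rN,\qquad \ell=\frac{\gamma r}{2h^2}.\tag{4}$$
The choice of $N$ ensures that $\ell\ge L$.

> **Algorithm 2 (The subroutine $\mathcal A_{HB}(x)$).** Set $z_0=x$ and $v_0=0$. For $k=0,\dots,N-1$:
>
> 1. Compute $w=v_k-\nabla f(z_k)/\ell$.
> 2. If $\|w\|>h$, set $v_{k+1}=hw/\|w\|$ and **return** $y=z_k+\frac12v_{k+1}$.
> 3. Otherwise set $v_{k+1}=w$ and $z_{k+1}=z_k+v_{k+1}$.
>
> If the loop finishes, **return** $y=\frac1N\sum_{k=0}^{N-1}z_k$.

### 4.1 Analysis of one call

**Lemma 4.1.** *Suppose that $\nabla f$ is $L$-Lipschitz and $\nabla^2f$ is $M$-Lipschitz on $B(x,r)$. Then $y=\mathcal A_{HB}(x)$ lies in $B(x,r)$, and*
$$\|\nabla f(y)\|<\gamma\qquad\text{or}\qquad f(y)\le f(x)-\frac{\gamma r}{10}.$$

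*Proof.* The gradients $g_i:=\nabla f(z_i)$ are evaluated along a polygonal path from $x$ of length at most $p:=(N-1)h$. Hence $\|y-x\|\le p+h/2\le r$. Also $Mp^2<\gamma$, because either $p<r=\sqrt{\gamma/M}$, or $N=1$ and $p=0$.

**Case 1: the loop finishes.** Then $\sum_{i<N}g_i=-\ell v_N$ with $\|v_N\|\le h$. Taylor's formula gives $\|g_i-\nabla f(y)-\nabla^2f(y)(z_i-y)\|\le Mp^2/2$. The linear terms cancel on averaging over $i$, so
$$\|\nabla f(y)\|\le\frac{\ell h}{N}+\frac{Mp^2}2<\frac\gamma2+\frac\gamma2.$$

**Case 2: the speed limit is exceeded at index $k$.** For $0\le i\le k$,
$$\langle g_i,v_i+v_{i+1}\rangle\le\ell\big(\|v_i\|^2-\|v_{i+1}\|^2\big).\tag{5}$$
For $i<k$ this is an equality, since $g_i=\ell(v_i-v_{i+1})$. For $i=k$ we have $g_k=\ell(v_k-v_{k+1})-\lambda v_{k+1}$ with $\lambda>0$. The extra term only helps, because $\|v_k\|\le h=\|v_{k+1}\|$ implies $\langle v_{k+1},v_k+v_{k+1}\rangle\ge0$.

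On each full edge, $1\le i\le k$, we use the trapezoid rule. With $\varphi(t)=f(z_{i-1}+tv_i)$, integration by parts gives
$$f(z_i)-f(z_{i-1})-\tfrac12\langle g_{i-1}+g_i,v_i\rangle=\int_0^1(\tfrac12-t)\big(\varphi''(t)-\varphi''(\tfrac12)\big)\,dt\le\frac M{12}\|v_i\|^3 .$$
On the final half edge, (1) gives $f(y)-f(z_k)\le\frac12\langle g_k,v_{k+1}\rangle+\ell h^2/8$.

Add these inequalities, using $v_0=0$ and $M\sum_{i\le k}\|v_i\|^3\le Mp^3\le\gamma r$. Then telescope with (5):
$$f(y)-f(x)\le\frac12\sum_{i=0}^k\langle g_i,v_i+v_{i+1}\rangle+\frac{\ell h^2}8+\frac{\gamma r}{12}\le-\frac38\ell h^2+\frac{\gamma r}{12}.$$
Since $\ell h^2=\gamma r/2$, the right side is $-\frac5{48}\gamma r<-\frac1{10}\gamma r$. ∎

### 4.2 Iteration complexity of Algorithm 1 with the $\mathcal A_{HB}$ subroutine

We keep the parameters $d=2\epsilon^{1/4}$ and $D\ge6\epsilon^{1/4}$ of [1]. In epoch $\tau$ we run Algorithm 2 with $L=L_1^\tau$ and $M=L_2^\tau$. By (4), a call costs at most $N_\tau=\lceil\sqrt2\,L^{1/2}M^{-1/4}\epsilon^{-1/8}\rceil$ gradients.

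**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, let $\epsilon\le1$, and put $Y=B(x_0^1,20\Delta/\sqrt\epsilon+D)$. Then Algorithm 1 outputs an $\epsilon$-stationary point after $T\le1+20\Delta/(\sqrt\epsilon D)$ epochs, all contained in $Y$. Moreover,*
$$\sum_{\tau=1}^TK_\tau N_\tau\le\frac{29\,\Delta\,\mathcal L_1^{1/2}(Y)\,\mathcal L_2^{1/4}(Y)}{\epsilon^{7/8}}+\frac{3\,\mathcal L_1^{1/2}(Y)}{\epsilon^{1/8}}.$$

*Proof.* Since $L,M\ge1$, we have $r\le\epsilon^{1/4}<d$. Every call starts within $D-d$ of $x_0^\tau$, so $B(x,r)\subseteq B(x_0^\tau,D)$ and Lemma 4.1 applies. Each step that does not produce the output therefore has $s\le r$ and $\delta\ge\gamma r/10$.

Thus Condition 2.1 holds with $C_1^\tau=\gamma/(10r)$ and $C_2^\tau=\gamma r/10$. Here $c_\tau=\gamma/10$ and $D\ge r/2+2d$, so (3) gives the claims about $T$ and $Y$.

Since $2Lr/\gamma\ge1$, we have $N_\tau\le2\sqrt{2Lr/\gamma}$. For every step but the final one, the cost per unit of descent is then at most
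$$\frac{10N_\tau}{\gamma r}\le20\sqrt{\frac{2L}{\gamma^3r}}\le29\,L^{1/2}M^{1/4}\gamma^{-7/4}.$$
These descents total at most $\Delta$. The final step costs at most $N_T\le3\mathcal L_1^{1/2}(Y)\epsilon^{-1/8}$. ∎

The second term is the cost of one call, and the first term dominates it once $\epsilon^{3/4}\le\Delta$. The $\mathcal O(\cdot)$ in [1, Theorem 4.5] also absorbs the cost of one call. Theorem 4.2 thus attains each bound of that theorem, with $20$ in place of $32$ and without the factor $\log(1/\epsilon)$.

## 5. Comparison of different proofs

**The general theorem.** The proof in [1] sums the two descent conditions separately and applies Jensen's inequality. It then balances the two sums and solves an auxiliary minimization problem for the last step. Combining the conditions *before* summing makes the estimate linear in $s$, so the triangle inequality finishes the proof.

**The accelerated bound.** The table lists the main devices in the deterministic proofs closest to ours.

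| Proof | Lipschitz constants | Main devices |
|---|---|---|
| [1], after [2] | local | Proximal surrogate, projected estimate sequence, nonconvexity certificate, negative curvature step, five exits |
| [3] | global | Quadratic model, diagonalization of the Hessian, coordinatewise estimates, a separate large-gradient case |
| [5] | global | Weighted sum of $2k-1$ inequalities for the best iterate, and a second weighted sum with Cauchy–Schwarz for the best average |
| [7] | global | Online-to-nonconvex conversion, optimistic regret bound, estimate of the hint error |
| [8] | global | Time-dependent damping and weights, case analysis of velocity control, performance estimation |
| Lemma 4.1 | local | Two exits, each with one unweighted telescoping sum |

Some of these papers prove more in other directions. For example, [5] is parameter-free and [7] allows noise. The saving over [5] does not come only from knowing the constants, however. That proof relates both descent and stationarity to $\sum_i\|v_i\|^2$, and needs its two weighted sums to locate a good iterate and a good average. Our exit rule identifies both points directly. It also keeps the trajectory in $B(x,r)$ however large the gradient is, so local constants need no extra argument.

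## 6. Conclusion

The complexity bounds for SLO rest on two elementary facts. Descent pays for distance, which confines the iterates to a ball of radius $\mathcal O(\Delta/\sqrt\epsilon)$. Within a small ball, a heavy ball with a speed limit either descends or yields a nearly stationary average. We have not revisited the lower-bound example or the comparison with Bregman methods in [1], on which the complexity theorems do not depend.

## Appendix A. The original accelerated subroutine

We now prove [1, Theorem 4.5] for its own subroutine. The strategy is that of [1, 2], with the estimate sequence replaced by a standard potential function (see [14]). Notation introduced here is local to the appendix.

Let $d=2\epsilon^{1/4}$ and $D\ge6\epsilon^{1/4}$. Let $L$ and $M$ be the constants $\mathcal L_1$ and $\mathcal L_2$ of $B(x_0^\tau,3D)$. Put
$$X=B(x_0^\tau,D-d),\quad\rho=\sqrt{\gamma/M},\quad\alpha=2M\rho=2\gamma/\rho,\quad\ell=L+2\alpha,\quad\theta=\sqrt{\alpha/\ell}.$$
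For an input $x\in\operatorname{int}X$, define $F=f+\alpha\|\cdot-x\|^2$ and $\psi(w)=F(x)-F(w)+\frac\alpha2\|w-x\|^2$. Starting from $\hat x_0=y_0=x$, the subroutine iterates
$$y_t=\operatorname{Proj}_X\Big(\hat x_{t-1}-\frac{\nabla F(\hat x_{t-1})}\ell\Big),\quad \hat x_t=y_t+\frac{1-\theta}{1+\theta}(y_t-y_{t-1}),\quad z_t=y_t-\frac{\nabla F(y_t)}\ell .$$
For each $t\ge1$ it tries the following exits in order.

- **(a)** If $F(y_t)>F(x)$, set $w=x$ and take the curvature step.
- **(b)** If $y_t\in\partial X$, return $y_t$. Otherwise, if $z_t\notin\operatorname{int}X$, return $\operatorname{Proj}_Xz_t$.
- **(c)** If $\|\nabla F(y_t)\|^2>2\ell\psi(z_t)\exp(-\theta t)$, set $w=z_t$ and take the curvature step.
- **(d)** If $\|\nabla F(y_t)\|\le\gamma/10$, return $y_t$.

The *curvature step* finds $j<t$, $v=\hat x_j$ and $u\in\{y_j,w\}$ with
$$F(u)<F(v)+\langle\nabla F(v),u-v\rangle+\tfrac\alpha2\|u-v\|^2.\tag{6}$$
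It returns the minimizer of $f$ over $\{y_1,\dots,y_{t-1},u\}$ if that point has descent at least $\gamma\rho/8$. Otherwise it returns the better of $u\pm2\rho e$, where $e=(u-v)/\|u-v\|$.

All evaluation points lie in $B(x_0^\tau,3D)$. The output lies in $B(x_0^\tau,D)$, because $2\rho\le d$.

**Theorem A.1.** *Let Assumptions 2.1 and 2.2 hold and put $Y=B(x_0^1,32\Delta/\sqrt\epsilon+3D)$. With this subroutine, Algorithm 1 outputs an $\epsilon$-stationary point after $T\le1+32\Delta/(\sqrt\epsilon D)$ epochs, and every $B(x_0^\tau,3D)$ lies in $Y$. The cost bound in (2) holds with*
$$C_2^\tau=\frac{\epsilon^{3/4}}{10\sqrt M},\qquad N_\tau=2+\frac2\theta\max\Big\{0,\log\frac{200\,\ell\Delta}\epsilon\Big\}.$$

The $\mathcal O(\cdot)$ notation of [1] treats $\alpha$ as $\mathcal O(L)$ and this logarithm as $\mathcal O(\log(1/\epsilon))$. In that notation $N_\tau=\mathcal O(L^{1/2}M^{-1/4}\epsilon^{-1/8}\log(1/\epsilon))$, and (2) is the stated total $\mathcal O\big(\Delta\epsilon^{-7/8}\mathcal L_1^{1/2}(Y)\mathcal L_2^{1/4}(Y)\log(1/\epsilon)\big)$.

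*Proof.* **The pair in (6) exists.** Suppose it does not. Put $p_j=\hat x_j+(\hat x_j-y_j)/\theta$, and for $j<t$ let $q=(1-\theta)y_j+\theta w\in X$. Then
$$y_{j+1}-q=\theta(p_{j+1}-w),\qquad \hat x_j-q=\theta\big[(1-\theta)(p_j-w)+\theta(\hat x_j-w)\big].$$
The point $y_{j+1}$ minimizes over $X$ the $\ell$-strongly convex upper model of $F$ at $\hat x_j$. Using this, then the failure of (6) and the convexity of $\|\cdot\|^2$, we get
$$\begin{aligned}F(y_{j+1})+\tfrac\alpha2\|p_{j+1}-w\|^2&\le F(\hat x_j)+\langle\nabla F(\hat x_j),q-\hat x_j\rangle+\tfrac\ell2\|q-\hat x_j\|^2\\&\le(1-\theta)\big(F(y_j)+\tfrac\alpha2\|p_j-w\|^2\big)+\theta F(w).\end{aligned}$$
Hence $F(y_t)-F(w)\le(1-\theta)^t\psi(w)$. This contradicts (a), where $\psi(w)=0$. It also contradicts (c), where $F(y_t)-F(w)\ge\|\nabla F(y_t)\|^2/(2\ell)$.

**Condition 2.1 holds with $C_1^\tau=\gamma/(24\rho)$ and $C_2^\tau=\gamma\rho/10$.** Any point $b$ with $F(b)\le F(x)$ satisfies
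$$f(x)-f(b)\ge\alpha\|b-x\|^2.\tag{7}$$
A projected gradient step does not increase $F$. So (7) applies to $y_0,\dots,y_{t-1}$, to $u$, and to the outputs of (b) and (d). This gives $\delta\ge C_1^\tau s^2$ for every output other than $u\pm2\rho e$.

Exit (b) ends the epoch. At exit (d), either Algorithm 1 stops or $2\alpha s\ge0.9\gamma$, in which case $\delta\ge\alpha s^2\ge\gamma\rho/10$. The first branch of the curvature step has $\delta\ge\gamma\rho/8$ by definition.

In the second branch, (7) places $y_0,\dots,y_{t-1}$ and $u$ within $\rho/4$ of $x$. Thus $\|v-x\|\le3\rho/4$ and $\|u-v\|\le\rho$. By (6) and Taylor's theorem, $\langle\nabla^2f(\xi)e,e\rangle<-\alpha$ for some $\xi\in[u,v]$. Hence $\langle\nabla^2f(u)e,e\rangle<-M\rho$, and
$$\min_\pm f(u\pm2\rho e)\le f(u)-2M\rho^3+\tfrac43M\rho^3\le f(x)-\tfrac23\gamma\rho .$$
Since $s\le9\rho/4$, both requirements hold.

**Cost.** We have $\psi(z_t)\le f(x)-f(z_t)\le\Delta$. If no exit is taken at time $t$, then (c) and (d) give $\epsilon/100<2\ell\Delta\exp(-\theta t)$. Each iteration uses two gradients, which gives $N_\tau$. Finally, $c_\tau>\gamma/16$ and $\frac12\sqrt{C_2^\tau/C_1^\tau}<\rho\le D-2d$, so Theorem 2.3 applies. ∎
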